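# Linearity and Adaptivity Under Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical theorem of Smolyak and Bakhvalov says that when a linear quantity is estimated from deterministically chosen observations, nothing is lost by fixing the observations in advance and reporting a weighted sum. We determine what remains of this theorem when the data are worst-case but are collected by an arbitrary known random process, as in the model of [Chen, Valiant, Valiant, 2020].

For absolute error, linear estimators are within Grothendieck's constant $K_G<1.783$ of all estimators, and this factor cannot be lowered to $1.67$. The upper bound persists for $L_q$ error up to $q=2$. For every finite $q>2$, the worst ratio on a population of size $n$ is $\Theta(n^{1/2-1/q})$.

We then allow the collection process to react to the values it sees. For $1\le q\le2$ and data with bounded $p$-th moment, $p\ge 2$, the largest possible gain from adaptivity is $\Theta(\sqrt p)$. For bounded data the gain is unbounded: it is $\sqrt{\log n}$, up to a factor $O((\log\log n)^{3/2})$.

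## 1 Introduction

The data on which we base estimates are rarely a uniform sample. Survey respondents recruit their friends, records arrive in clusters, and an experiment on a network can reveal only certain combinations of outcomes. Often we understand how the data were collected far better than we understand the data. Chen *et al* [4] therefore proposed to treat the collection process as a known distribution and the values as worst-case.

Our running example is a pollster who wants the average opinion in a population that she can reach only through random referrals. Her simplest option is to decide in advance which referrals to pursue, and to report a weighted sum of the answers. This restricts her in two ways: her estimate is *linear*, and her choices are *nonadaptive*. How much can each restriction cost? Does the answer depend on how error is measured, or on how large individual values may be?

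We study these questions for arbitrary collection processes. Error is measured in $L_q$, and the data have bounded $p$-th moment for some $2\le p\le\infty$. We now describe the results, and then turn to earlier work.

**Absolute Error** (Section 3). For expected absolute error, and more generally for $1\le q\le 2$, the best linear estimator is within a factor $K_G$ of the best nonadaptive procedure of any kind. The proof converts a procedure into a bounded linear operator, to which Grothendieck's inequality applies. For bounded data and an explicitly given sampling distribution, a semidefinite program finds an estimator with this guarantee for absolute error. We also give an example in which linearity costs a factor greater than $1.67$.

**Higher Moments of the Error** (Section 4). The constant-factor guarantee ends exactly at $q=2$. For every finite $q>2$, linearity costs at most $O(n^{1/2-1/q})$, and it can cost this much even when the target is the population mean.

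**Adaptive Collection** (Section 5). For $1\le q\le2$, no adaptive procedure improves on the best linear nonadaptive one by more than $O(\sqrt{\min\{p,\log n\}})$. We construct processes in which adaptivity beats *every* nonadaptive procedure by $\Omega(\sqrt p)$, and, for bounded data, by $\Omega(\sqrt{\log n}/(\log\log n)^{3/2})$. The target in these constructions is again the population mean.

**Implications of Our Results.** First, under absolute error, a sampling distribution that defeats all weighted sums defeats all estimators, up to a small constant. Second, an analyst who is concerned about rare large errors may gain a polynomial factor from a nonlinear rule such as the median. Finally, the two restrictions behave differently: for bounded data and $q\le 2$, linearity costs a constant, while nonadaptivity can cost an arbitrarily large factor.

### 1.1 Related Work

The closest work is that of Chen *et al* [4]. For squared error and bounded data, they efficiently find a linear ("semilinear") estimator whose mean squared error is within $\pi/2$ of the best *linear* estimator. They leave open the gap to arbitrary estimators. Brown-Cohen [3] gives faster algorithms, and a combinatorial condition that forces every estimator to have constant error. Kandiros *et al* [13] and Karwa and Airoldi [14] study minimax risk for network experiments, in which the analyst also chooses the design. Our model allows such choices. We know of no earlier constant-factor comparison for absolute error under arbitrary sampling distributions.

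The deterministic theorem of Smolyak and Bakhvalov appears in [2]. For fixed observations with additive noise, near-optimality of linear estimators is due to Ibragimov and Khasminskii [12] and Donoho [7] in the Gaussian case, and to Foucart and Paouris [10] in the log-concave case.

Novak [19] asked whether adaptivity helps randomized algorithms for linear problems. Heinrich [11] showed that it does for mean computation on certain mixed-norm classes, and Krieg *et al* [16] give general bounds on the gain for unrestricted linear measurements. Those results concern a budget on the number of observations. Ours concern ordinary moment classes under arbitrary constraints on what may be observed.

We borrow several ideas. Wasilkowski and Woźniakowski [24] showed that adaptivity does not help against Gaussian priors. The example in Section 3.3 uses the operator of Davie [6] and Reeds [23], which Khot and O'Donnell [15] studied on the Boolean cube. Section 4 uses the median trick [1]. The construction in Section 5 combines the multiscale structure of selective prediction [8, 21] with the argument behind the level-one inequality [20].

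## 2 Preliminary Definitions and Assumptions

### 2.1 General Terminology

Individual $i\in[n]$ has a value $x_i\in\mathbb R$. For a function on a finite set, $\|\cdot\|_p$ is the $L_p$ norm under the uniform *probability* measure. The data lie in $B_p=\{x:\|x\|_p\le1\}$, where $2\le p\le\infty$. Thus $[-1,1]^n=B_\infty\subseteq B_p\subseteq B_2$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the ordinary Euclidean norm and inner product, and $\varphi,\Phi$ for the standard normal density and distribution function.

**Definition 1 (Protocol).** A *protocol* is a finite rooted tree with three kinds of internal nodes.

- At a *chance* node, a child is drawn from a fixed distribution.
- At a *decision* node, the analyst picks a child.
- An *observation* node has one child and reveals a specified value $x_i$.

The analyst knows the tree and her position in it. Each leaf $\omega$ carries a vector $b_\omega\in\mathbb R^n$, and her goal there is to estimate $\langle b_\omega,x\rangle$. We write $A_\omega$ for the set of individuals observed on the way to $\omega$. A *design* is a protocol without decision nodes.

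A design is simply a distribution over pairs $(A,b)$, which includes the setting of [4]. The target is the population mean when every $b_\omega$ equals $(1/n,\dots,1/n)$.

**Definition 2 (Procedures and Risk).** A deterministic procedure makes its decisions and its final estimate as Borel functions of the values seen so far. It is *nonadaptive* if the decisions ignore those values; they then form a *plan* $\pi$, which induces a distribution $P_\pi$ on leaves. It is *linear* if it is nonadaptive and its estimate at $\omega$ is $\langle a_\omega,x\rangle$, with $a_\omega$ supported on $A_\omega$.

A procedure of each kind is a random choice of a deterministic procedure of that kind. For $1\le q<\infty$, its *risk* is
$$\sup_{x\in B_p}\big(\mathbb E\,|\text{estimate}-\langle b_\omega,x\rangle|^q\big)^{1/q}.$$
The infima of the risk over all, nonadaptive, and linear procedures are denoted $R^{\rm ad}\le R^{\rm na}\le R^{\rm lin}$.

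### 2.2 Two Classical Tools

We use Fan's minimax theorem [9]. If $X$ is compact and convex, $Y$ is convex, and $f(x,y)$ is continuous and concave in $x$ and convex in $y$, then $\max_x\inf_yf=\inf_y\max_xf$.

We also use Grothendieck's inequality in Krivine's lattice form [18, Theorem 1.f.14]. If $S$ is compact and $T:C(S)\to L_q$ is a bounded linear operator, then for all $F_1,\dots,F_d\in C(S)$,
$$\Big\|\Big(\sum_l(TF_l)^2\Big)^{1/2}\Big\|_{L_q}\le K_G\,\|T\|\,\Big\|\Big(\sum_lF_l^2\Big)^{1/2}\Big\|_\infty .\tag{1}$$
Here $K_G<1.783$ is the real Grothendieck constant [17].

### 2.3 Vector Populations

All of our upper bounds compare procedures with one geometric quantity.

**Definition 3 (Vector Population).** A *vector population* is a tuple $v=(v_1,\dots,v_n)$ of vectors in some $\mathbb R^d$ with $(|v_1|,\dots,|v_n|)\in B_p$. Its *residual* at a leaf, and its *value*, are
$$\sigma_\omega=\operatorname{dist}\Big(\sum_ib_{\omega,i}v_i,\ \operatorname{span}\{v_i:i\in A_\omega\}\Big),\qquad V(v)=\min_\pi\big(\mathbb E_{\omega\sim P_\pi}\sigma_\omega^q\big)^{1/q}.$$

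Let $u_\omega$ be the unit vector in the direction of the residual, or $0$ if $\sigma_\omega=0$. Then
$$\langle u_\omega,v_i\rangle=0\ \text{ for } i\in A_\omega,\qquad \Big\langle u_\omega,\sum_ib_{\omega,i}v_i\Big\rangle=\sigma_\omega.\tag{2}$$

**Lemma 1.** *Every protocol has a vector population $v$ with $R^{\rm lin}\le V(v)$ if $q\le2$, and with $R^{\rm lin}\le\sqrt2\,n^{1/2-1/q}V(v)$ if $q>2$.*

*Proof.* Apply the minimax theorem to probability measures on $B_p$ and finite mixtures of deterministic linear procedures. We obtain a measure $\mu$ such that, for every plan $\pi$ and all $a_\omega$ supported on $A_\omega$,
$$(R^{\rm lin})^q\le\mathbb E_{\omega\sim P_\pi}\mathbb E_{x\sim\mu}|\langle b_\omega-a_\omega,x\rangle|^q.\tag{3}$$
Choose vectors with $\langle v_i,v_j\rangle=\mathbb E_\mu x_ix_j$. They form a vector population, since $\|(|v_i|^2)_i\|_{p/2}\le\mathbb E_\mu\|(x_i^2)_i\|_{p/2}\le1$.

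Suppose $q\le2$. Choose $a_\omega$ so that $c=b_\omega-a_\omega$ satisfies $|\sum_ic_iv_i|=\sigma_\omega$. Then $\mathbb E_\mu|\langle c,x\rangle|^q\le(\mathbb E_\mu\langle c,x\rangle^2)^{q/2}=\sigma_\omega^q$, and (3) gives the claim.

Suppose $q>2$. Replace $v_i$ by $(v_i,e_i)/\sqrt2$, with the $e_i$ orthonormal. This is again a vector population. Choosing $a_\omega$ in the same way gives $2\sigma_\omega^2=\mathbb E_\mu\langle c,x\rangle^2+|c|^2$. Since $|x|\le\sqrt n$, we have $|\langle c,x\rangle|\le\sqrt{2n}\,\sigma_\omega$. Hence
$$\mathbb E_\mu|\langle c,x\rangle|^q\le(\sqrt{2n}\,\sigma_\omega)^{q-2}\cdot2\sigma_\omega^2=\big(\sqrt2\,n^{1/2-1/q}\sigma_\omega\big)^q,$$
and (3) again applies. ∎

## 3 Linearity Under Absolute Error

### 3.1 A Constant-Factor Guarantee

We now need to turn a vector population into real-valued data that are hard for nonlinear estimators. Projecting onto a Gaussian direction produces unbounded values, and scaling them into $[-1,1]$ loses a factor $\sqrt{\log n}$. We avoid this loss by considering all bounded roundings of the vectors at once.

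**Lemma 2.** *For every protocol, every $1\le q<\infty$ and every vector population, $V(v)\le K_GR^{\rm na}$.*

*Proof.* Fix a nonadaptive procedure with risk $R$. Let $\xi$ denote its coins together with the chance moves, so that $\xi$ determines the leaf $\omega$. Let $U$ be an independent Haar-distributed orthogonal $d\times d$ matrix. For a continuous function $F$ on the unit sphere of $\mathbb R^d$, define
$$x(F,U)_i=|v_i|\,F(Uv_i/|v_i|),$$
with value $0$ when $v_i=0$. If $\|F\|_\infty\le1$, then $x(F,U)\in B_p$.

Let $S_\omega=I-2u_\omega u_\omega^{\top}$. This matrix is orthogonal, so $(\xi,US_\omega)$ has the same law as $(\xi,U)$. By (2), $S_\omega$ fixes $v_i$ for every $i\in A_\omega$. The procedure therefore returns the same estimate on $x(F,U)$ and on $x(F,US_\omega)$.

Define a linear operator by
$$(TF)(\xi,U)=\tfrac12\big\langle b_\omega,\ x(F,U)-x(F,US_\omega)\big\rangle .$$
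This is half the difference between the procedure's errors on the two data sets. When $\|F\|_\infty\le1$, each error has $L_q$ norm at most $R$. Thus $\|T\|\le R$.

Apply (1) to the coordinate functions $F_l(y)=y_l$, whose squares sum to $1$. By (2),
$$(TF_l)_{l\le d}=\tfrac12U(I-S_\omega)\sum_ib_{\omega,i}v_i=\sigma_\omega Uu_\omega .$$
We conclude that $(\mathbb E\sigma_\omega^q)^{1/q}\le K_GR$. The law of $\omega$ is a mixture of the laws $P_\pi$, so the left side is at least $V(v)$. ∎

Lemmas 1 and 2 together give the following theorem.

**Theorem 3.** *For every protocol, every $2\le p\le\infty$ and every $1\le q\le2$, we have $R^{\rm lin}\le K_GR^{\rm na}$.*

Intuitively, the reflection changes the target while preserving everything the analyst has seen. Her estimate cancels when we subtract, so it does not matter how she computed it.

### 3.2 Computing the Estimator

**Corollary 4.** *Let $q=1$ and $p=\infty$. Given a design as an explicit list, a semidefinite program of polynomial size yields a linear estimator with risk at most $K_GR^{\rm na}$.*

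*Proof.* Let $C(a)$ be the matrix with rows $\Pr[\omega](b_\omega-a_\omega)$, and put
$$N(a)=\max_{|v_i|\le1}\sum_\omega\Big|\sum_iC(a)_{\omega i}v_i\Big|.$$
One-dimensional vectors show that the risk of $a$ is at most $N(a)$. By semidefinite duality, $N(a)$ is the minimum of $\frac12(\operatorname{tr}D+\operatorname{tr}E)$ over diagonal $D,E$ with
$$\begin{pmatrix}D&C(a)^\top\\ C(a)&E\end{pmatrix}\succeq0 .$$
Since $C(a)$ is affine in $a$, minimizing jointly over $a,D,E$ is a semidefinite program. The sum defining $N(a)$ is convex in $a$ and concave in the Gram matrix of $v$. The minimax theorem and Lemma 2 give $\min_aN(a)=\max_vV(v)\le K_GR^{\rm na}$. ∎

The value of this program approximates the minimax risk within $K_G$. Under the Unique Games Conjecture, any smaller constant is NP-hard to achieve. Indeed, when nothing is observed, symmetry makes the estimate $0$ optimal, so $R^{\rm na}=\|C(0)\|_{\infty\to1}$ for an arbitrary matrix $C(0)$. Raghavendra and Steurer [22] prove exactly this hardness for that norm.

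### 3.3 Linearity Can Cost More Than 1.67

The next example uses targets with coefficients of both signs.

**Theorem 5.** *For $q=1$ and $p=\infty$, there is a design with $R^{\rm lin}>1.67\,R^{\rm na}$.*

*Proof.* Let the population be $\{\pm1\}^k$, with $k$ large. Put $\lambda=1/5$ and $\theta_j=\mathbb E_y[x(y)y_j]$, so that $\sum_j\theta_j^2\le1$. The design reveals $M=\lceil\sqrt k\rceil$ independent uniform individuals. It also draws an independent uniform $z\in\{\pm1\}^k$, and the target is
$$\sum_j\theta_jz_j-\lambda x(z).$$

*Linear estimators.* Let $x(y)=y_j$ for a uniform $j\in[k]$. The target is then $(1-\lambda)z_j$. A linear estimate has the form $(1-\lambda)w_j$, where $w\in\mathbb R^k$ may depend on $z$ but lies in the span of the sampled points. Clipping $w_j$ to $[-1,1]$ shows that
$$|z_j-w_j|\ge1-\tfrac12\int_{-1}^1z_j\operatorname{sign}(w_j-s)\,ds .$$
Given the sample, the vectors $w-s\mathbf 1$ lie in a space of dimension at most $M+1$. By Sauer's lemma they have at most $(k+1)^{M+1}$ sign patterns $\epsilon$. The expected maximum of $\langle z,\epsilon\rangle/k$ over these patterns is at most $\sqrt{2(M+1)\ln(k+1)/k}$. Hence $R^{\rm lin}\ge0.8-o(1)$.

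*A nonlinear estimator.* Let $\tau=k^{-1/10}$, let $\tilde\theta_j$ be the sample average of $x(y)y_j$, and let $J=\{j:|\tilde\theta_j|\ge\tau\}$. Output $\sum_{j\in J}\tilde\theta_jz_j$.

By Hoeffding's inequality, all $|\tilde\theta_j-\theta_j|\le\tau^2$ except with probability $2k\exp(-k^{1/10}/2)$. The expected error given any sample is $O(\sqrt k)$, so the exceptional samples contribute $o(1)$. Fix any other sample. Then $|J|\le4/\tau^2$, and $|\theta_j|\le2\tau$ for $j\notin J$. Writing $\ell(z)=\sum_{j\notin J}\theta_jz_j$, the expected error is at most $2\tau+\mathbb E_z|\ell-\lambda x|$.

Let $s^2=\sum_{j\notin J}\theta_j^2=\mathbb E_z[x\ell]$. Checking the endpoints $x=\pm1$ gives the pointwise bound
$$|\ell-\lambda x|+x\ell\le\max\{\lambda,2|\ell|-\lambda\}.$$
A Rademacher sum is within Wasserstein distance $O(\text{largest coefficient})$ of the centered normal law with the same variance [5]. So, with $g$ standard normal and $\eta=\lambda/s$,
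$$\mathbb E|\ell-\lambda x|\le\mathbb E\max\{\lambda,2s|g|-\lambda\}-s^2+O(\tau)=\lambda+4s\varphi(\eta)-4\lambda\Phi(-\eta)-s^2+O(\tau).$$
(If $s=0$, take $\eta=\infty$.) The right side is at most $h(\eta)+O(\tau)$, where $h(\eta)=4\varphi(\eta)^2+\lambda-4\lambda\Phi(-\eta)$.

We have $h'(\eta)=4\varphi(\eta)(\lambda-2\eta\varphi(\eta))$. Thus $h$ increases up to the first root of $\eta\varphi(\eta)=0.1$, then decreases, and finally increases to the limit $0.2$. That root lies in $[0.259,0.260]$, so
$$\sup h\le4\varphi(0.259)^2+0.2-0.8\,\Phi(-0.260)<0.478 .$$
Since $0.8/0.478>1.67$, the theorem follows for large $k$. ∎

## 4 Linearity Under Higher Moments of the Error

Lemma 2 holds for every $q$, but Lemma 1 loses a polynomial factor once $q>2$. This loss is unavoidable.

**Theorem 6.** *Let $2<q<\infty$ and $2\le p\le\infty$. Every protocol satisfies $R^{\rm lin}\le\sqrt2K_G\,n^{1/2-1/q}R^{\rm na}$. Conversely, for every sufficiently large power of two $n$, there is a design for the population mean with $R^{\rm lin}\ge c_qn^{-1/q}$ and $R^{\rm na}\le C_qn^{-1/2}$, where $c_q,C_q>0$ depend only on $q$.*

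*Proof.* The upper bound follows from Lemmas 1 and 2.

For the converse, let the population be $\mathbb F_2^k$, with characters $\chi_s$ and Fourier coefficients $\hat x(s)$. Fix an odd integer $t>q$. The design draws independent uniform nonzero $s_1,\dots,s_t$ and reveals the union of the hyperplanes $\{\chi_{s_j}=1\}$.

The average over the $j$-th hyperplane differs from the population mean by $\hat x(s_j)$. By Parseval's identity and Markov's inequality, $\Pr[|\hat x(s_j)|>\tau/\sqrt{n-1}]\le\tau^{-2}$. The median of the $t$ averages therefore errs by more than $\tau/\sqrt{n-1}$ with probability at most $2^t\tau^{-(t+1)}$. Integrating this tail gives $R^{\rm na}\le C_qn^{-1/2}$.

With probability at least $1/2$, the $s_j$ are linearly independent. The unobserved set $H$ then has size $2^{-t}n$, and $\mathbf 1_H=\prod_j(1-\chi_{s_j})/2$ is an average of signed characters. For a linear estimator, $c=b-a$ equals $1/n$ on $H$, so $\langle c,\mathbf 1_H\rangle=2^{-t}$. Some character thus has $|\langle c,\chi_s\rangle|\ge2^{-t}$. Taking the data to be a uniformly random character gives $(R^{\rm lin})^q\ge2^{-tq}/(2n)$. ∎

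## 5 Adaptive Collection

So far the pollster has chosen her referrals without looking at the answers. We now lift that restriction. Throughout this section, $1\le q\le2$.

### 5.1 Limits on the Gain

**Theorem 7.** *Let $\Gamma=\min\{\sqrt p,\sqrt{2\ln(2n)}\}$. Every protocol satisfies $R^{\rm lin}\le30\,\Gamma\,R^{\rm ad}$.*

We use Gaussian data. The risk may be far smaller than the probability that such data leave $B_p$, so we cannot afford an additive truncation error.

*Proof.* Take $v$ from Lemma 1, and let $Xg=(\langle v_i,g\rangle)_{i\le n}$. For a unit vector $u$ we have $\|Xu\|_p\le1$.

For a standard Gaussian vector $g$, we claim that $\mathbb E\|Xg\|_p\le\Gamma$. The bound $\sqrt p$ holds because a standard normal variable has $L_p$ norm at most $\sqrt p$. The other bound holds because $\|Xg\|_p\le\max_{i:v_i\ne0}|\langle v_i,g\rangle|/|v_i|$. Define
$$G=\{g:\|Xg\|_p\le2\Gamma\},\qquad G'=\{g:\|Xg\|_p\le3\Gamma\}.$$
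Then $\Pr[G]\ge1/2$.

Run an adaptive procedure of risk $R$ on the data $Xg/(3\Gamma)$, which lie in $B_p$ when $g\in G'$. If we fix $g$ and the procedure's coins, its decisions form a plan. Hence $\mathbb E[\sigma_\omega^q\mid g]\ge V(v)^q$ for *every* $g$, and
$$\mathbb E[\sigma_\omega^q\mathbf 1_G]\ge V(v)^q/2.\tag{4}$$

Now fix the coins, the outcomes of all chance nodes, and a leaf $\omega$ with $\sigma_\omega>0$. Write $g=g_0+\tau u_\omega$ with $g_0\perp u_\omega$, so that $\tau$ is standard normal and independent of $g_0$. By (2), the values on $A_\omega$ depend only on $g_0$. So do the event of reaching $\omega$ and the estimate made there. On that event, the absolute error is $\sigma_\omega|\tau-e|/(3\Gamma)$ for some $e$ that does not depend on $\tau$.

Fix $g_0$ too, and let $I$ and $I'$ be the sets of $\tau$ for which $g\in G$ and $g\in G'$. Since $\Gamma\ge1$, we have $I+[-1,1]\subseteq I'$. Put $\tau^*=\tau-1$ for $\tau\ge0$ and $\tau^*=\tau+1$ otherwise. Then $\varphi(\tau)\le2\varphi(\tau^*)$, and the map $\tau\mapsto\tau^*$ consists of two translations. Therefore
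$$2^{1-q}\int_I\varphi(\tau)\,d\tau\le\int_I\big(|\tau-e|^q+|\tau^*-e|^q\big)\varphi(\tau)\,d\tau\le5\int_{I'}|\tau-e|^q\varphi(\tau)\,d\tau .$$

Multiply by $(\sigma_\omega/3\Gamma)^q$, integrate over those $g_0$ that lead to $\omega$, sum over leaves, and average over the remaining randomness. Using (4), we get
$$R^q\ge\mathbb E\big[|\text{error}|^q\mathbf 1_{G'}\big]\ge\frac{2^{1-q}}{5(3\Gamma)^q}\,\mathbb E[\sigma_\omega^q\mathbf 1_G]\ge\frac15\Big(\frac{V(v)}{6\Gamma}\Big)^q .$$
Thus $R^{\rm lin}\le V(v)\le30\,\Gamma R$. ∎

In Section 3 we removed the factor $\Gamma$ by rounding more carefully. Against adaptive procedures this cannot be done.

**Theorem 8.** *There is an absolute constant $c>0$ such that the following hold for every $1\le q\le2$, with the population mean as target and with $R^{\rm na}>0$.*

1. *For $p=\infty$ and infinitely many $n$, some protocol has $R^{\rm na}\ge c\,\dfrac{\sqrt{\log n}}{(\log\log n)^{3/2}}\,R^{\rm ad}$.*
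2. *For every $2\le p<\infty$, some protocol has $R^{\rm na}\ge c\sqrt p\,R^{\rm ad}$.*

Both parts use the same family of protocols.

### 5.2 The Withholding Protocol

Fix an integer $L$, an even integer $t\ge4$, and a power of two $k\ge t$. Our alphabet consists of the $k^t$ polynomials of degree less than $t$ over $\mathbb F_k$. For $j\in\mathbb F_k$ and a symbol $\alpha$, let $\chi_j(\alpha)=\psi(\alpha(j))$, where $\psi:\mathbb F_k\to\{\pm1\}$ is any balanced function.

For uniform $\alpha$, the $\chi_j(\alpha)$ are $t$-wise independent uniform signs. Khintchine's inequality therefore gives $\|\sum_j\theta_j\chi_j\|_t\le\sqrt t\,|\theta|$. By Hölder's inequality, every function $\Delta$ on the alphabet satisfies
$$\sum_j\big(\mathbb E_\alpha[\Delta\chi_j]\big)^2\le t\,\|\Delta\|_{t/(t-1)}^2.\tag{5}$$

The population consists of all strings of $L$ symbols, so $n=k^{tL}$. For a prefix $w$, let $m(w)$ be the average of $x$ over the strings that extend $w$. If $w$ has length less than $L$, define
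$$\Delta_w(\alpha)=m(w\alpha)-m(w),$$
which has mean zero. Let $H(w,j)$ be the set of strings extending some $w\alpha$ with $\chi_j(\alpha)=-1$. It contains half of the strings that extend $w$.

**Definition 4 (Withholding Protocol).**

1. The analyst inspects $k$ individuals of her choice, one at a time, with repetitions allowed.
2. She names a prefix $w$ of length less than $L$.
3. Chance draws a uniform $j$ and sets $H=H(w,j)$. With probability $|H|^{-q}$, everyone outside $H$ is revealed. Otherwise, everyone is revealed.

The probability in the last step puts all prefix lengths on an equal footing. The analyst would like to name a prefix at which $\Delta_w$ is small.

**Lemma 9.** *Suppose the analyst can carry out steps 1 and 2 so that $\mathbb E\|\Delta_w\|_{t/(t-1)}^2\le\varepsilon^2$ for all $x\in B_p$. Then*
$$R^{\rm ad}\le\frac{2\varepsilon\sqrt t}{n\sqrt k},\qquad R^{\rm na}\ge\frac1{8n\sqrt{kL}},\qquad\text{and so}\qquad R^{\rm na}\ge\frac{R^{\rm ad}}{16\,\varepsilon\sqrt{tL}} .$$

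*Proof.* When $H$ is withheld, let the analyst estimate its average by the average of the other strings that extend $w$. Her error for the population mean is $2(|H|/n)\,\mathbb E_\alpha[\Delta_w\chi_j]$. This occurs with probability $|H|^{-q}$, and otherwise she makes no error. The $L_q$ norm of her error is thus $(2/n)\big(\mathbb E_{w,j}|\mathbb E_\alpha[\Delta_w\chi_j]|^q\big)^{1/q}$. Since $q\le2$, the first bound follows from (5).

For the second bound, take orthonormal vectors $e_{w,j}$ and $e_i$, and set
$$v_i=\frac1{\sqrt{2kL}}\sum_{(w,j):\,i\in H(w,j)}e_{w,j}+\frac{e_i}{\sqrt2}.$$
Each individual lies in at most $kL$ of the sets $H(w,j)$, so $|v_i|\le1$.

Consider a leaf at which the set $Q$ was inspected and $H=H(w,j)$ was withheld. Let
$$y=e_{w,j}-(kL)^{-1/2}\sum_{i\in Q\cap H}e_i.$$
Then $|y|\le\sqrt2$ and $\langle y,v_i\rangle=(2kL)^{-1/2}\mathbf 1[i\in H\setminus Q]$. In particular, $y$ is orthogonal to every observed $v_i$. Since $|H|\ge k^t/2\ge2|Q|$,
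$$\sigma_\omega\ge\frac{\langle y,\frac1n\sum_iv_i\rangle}{|y|}\ge\frac{|H|}{4n\sqrt{kL}} .$$
The withholding probability cancels the factor $|H|^q$ under every plan, so $V(v)\ge1/(4n\sqrt{kL})$. Lemma 2 and $K_G<2$ finish the proof. ∎

### 5.3 Bounded Data

The adaptive analyst repeatedly moves to a subpopulation with a larger average. Averages cannot exceed $1$, so she must eventually get stuck, and she gets stuck only where $\Delta_w$ is small.

*Proof of Theorem 8, part 1.* Let $L$ be large, let $t=2\lceil\ln L\rceil$, and let $k$ be a power of two in $[2L^6,4L^6]$.

The analyst starts at the empty prefix. At a prefix $w$, she draws $L^2$ uniform symbols $\alpha$. She estimates $m(w)$ and each $m(w\alpha)$ by averaging $L^3$ uniformly chosen extensions. If some estimate of $m(w\alpha)$ exceeds that of $m(w)$ by at least $5/L$, and $w$ has length less than $L-1$, she moves to $w\alpha$. Otherwise she names $w$. This takes at most $L(L^2+1)L^3\le k$ inspections.

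There are two ways to fail:

- Some estimate is off by more than $1/L$. By Hoeffding's inequality, this has probability at most $4L^3e^{-L/2}$.
- At some visited prefix, more than a $1/L$ fraction of symbols have $\Delta_w(\alpha)>7/L$, but none of them is drawn. This has probability at most $Le^{-L}$.

For large $L$, the total failure probability is at most $L^{-2}$.

Suppose neither failure occurs. Each move raises $m$ by at least $3/L$, so there are at most $2L/3<L-1$ moves. The analyst therefore stops because no estimate was large enough, and so no drawn symbol has $\Delta_w(\alpha)>7/L$. Hence at most a $1/L$ fraction of all symbols do. As $|\Delta_w|\le2$ and $\Delta_w$ has mean zero,
$$\|\Delta_w\|_1=2\,\mathbb E\max\{\Delta_w,0\}\le18/L,\qquad \|\Delta_w\|_{t/(t-1)}\le(18/L)^{1-1/t}\,2^{1/t}\le30/L .$$

On failure the last norm is at most $2$. Lemma 9 thus applies with $\varepsilon=31/L$ and gives a ratio $\Omega(\sqrt{L/\log L})$. Since $\ln n=tL\ln k=\Theta(L\log^2L)$, this is the claimed bound. ∎

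### 5.4 Data with Bounded Moments

For finite $p$ we remove all logarithmic losses. We show that if $\Delta_w$ were large at almost every prefix, the $p$-th moment of the data would exceed $1$. The analyst can then find a good prefix by random search, and naming it is her only data-dependent decision.

*Proof of Theorem 8, part 2.* By decreasing $c$, we may assume $p\ge8$. Put $t=4$, $r=p/2$ and $\gamma=512/(rL)$. Choose $L\ge2r$ so large that
$$2^{-r}r^{-2/3}\gamma^{2/3}\ge r^2\gamma/8.\tag{6}$$
Call a prefix *quiet* if $\|\Delta_w\|_{4/3}\le2\sqrt\gamma$.

*Step 1: a potential.* Let $\Psi(u)=(1+|u|)^r$, and let $\Psi'(u)$ be any subgradient. We claim that
$$\Psi(u+\delta)-\Psi(u)-\Psi'(u)\delta\ \ge\ (1+|u|)^{r-2}f(\delta),\qquad f(\delta)=\begin{cases}r^2\delta^2/8&\text{if }|\delta|\le1/r,\\ 2^{-r}\delta^2&\text{otherwise.}\end{cases}\tag{7}$$
The left side is at least
$$r(r-1)\int_0^{|\delta|}(|\delta|-s)\,\big(1+|u+s\operatorname{sign}\delta|\big)^{r-2}\,ds .$$
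If $|\delta|\le1/r$, the last factor is at least $(1+|u|)^{r-2}/e$, and $r(r-1)/(2e)\ge r^2/8$ because $r\ge4$. For any $\delta$, at least a third of the interval $[0,|\delta|/2]$ satisfies $|u+s\operatorname{sign}\delta|\ge|u|/2$. That portion contributes at least $r(r-1)(\delta^2/12)\,2^{2-r}(1+|u|)^{r-2}$. This proves (7).

Suppose $w$ is not quiet. Write $\Delta_w=\Delta'+\Delta''$, where $\Delta'$ keeps the values of magnitude at most $1/r$ and $\Delta''$ keeps the rest. One of the two has $L_{4/3}$ norm at least $\sqrt\gamma$.

- If it is $\Delta'$, then $\mathbb Ef(\Delta_w)\ge r^2\gamma/8$.
- If it is $\Delta''$, then $\mathbb E(\Delta'')^2\ge r^{-2/3}\gamma^{2/3}$, and (6) gives the same conclusion.

Thus, at every prefix that is not quiet,
$$\mathbb E_\alpha\Psi(m(w\alpha))\ge\Psi(m(w))+\frac{r^2\gamma}8\,(1+|m(w)|)^{r-2}.\tag{8}$$
At a quiet prefix, (8) holds without its last term, by convexity.

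*Step 2: quiet prefixes are not too rare.* Let $\rho=4^{-r-1}$. We claim that for some $\ell<L$, at least a $\rho$ fraction of the prefixes of length $\ell$ are quiet. Suppose not. Let $Y_\ell=1+|m(w)|$ for a uniform prefix $w$ of length $\ell$.

Since $x\in B_{2r}$, we have $\mathbb EY_\ell^{2r}\le4^r$. By Cauchy–Schwarz and $Y_\ell\ge1$,
$$\mathbb E[Y_\ell^{r-2}\mathbf 1_{\rm quiet}]\le\sqrt{\rho\,4^r}=\tfrac12\le\tfrac12\,\mathbb EY_\ell^{r-2}.$$
By Hölder's inequality,
$$\mathbb EY_\ell^{r-2}\ge(\mathbb EY_\ell^r)^{1+2/r}(\mathbb EY_\ell^{2r})^{-2/r}\ge\mathbb EY_\ell^r/16 .$$
Averaging (8) now gives
$$\mathbb EY_{\ell+1}^r\ge(1+r^2\gamma/256)\,\mathbb EY_\ell^r=(1+2r/L)\,\mathbb EY_\ell^r.$$
Hence $\mathbb EY_L^r\ge(1+2r/L)^L\ge4^r$. This contradicts $\mathbb EY_L^r\le2^r$.

*Step 3: finding one.* The analyst draws $N$ independent prefixes, each by choosing a uniform length below $L$ and then a uniform prefix of that length. Choose $N$ so that $(1-\rho/L)^N\le\gamma^2$. Let $D_1,\dots,D_N$ be the corresponding norms $\|\Delta_w\|_{4/3}$. By Step 2, some prefix is quiet except with probability $\gamma^2$. Since $\mathbb ED_1^4\le16$, Cauchy–Schwarz gives
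$$\mathbb E\min_jD_j^2\le4\gamma+4\gamma=8\gamma.$$

For each drawn prefix $w$, she draws $s$ symbols $\alpha$ and estimates $m(w)$ and each $m(w\alpha)$ from $s$ uniform extensions. Let $\tilde D_j$ be the empirical $L_{4/3}$ norm of the $s$ estimated differences. We bound the root mean square of $\tilde D_j-D_j$ over all the randomness, including the choice of $w$.

- Replacing the estimated differences by the true ones contributes at most $2s^{-1/2}$, since $\|x\|_2\le1$.
- Sampling the symbols contributes at most $2s^{-3/8}$. This uses $|a^{3/4}-b^{3/4}|\le|a-b|^{3/4}$ and $\mathbb E|\Delta_w(\alpha)|^{8/3}\le2^{8/3}$.

Choose $s$ so that these sum to at most $\sqrt{\gamma/N}$. Then $\mathbb E\max_j|\tilde D_j-D_j|^2\le\gamma$.

The analyst names the prefix with the smallest $\tilde D_j$. Its true norm is at most $\min_jD_j+2\max_j|\tilde D_j-D_j|$, whose root mean square is at most $5\sqrt\gamma$.

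The numbers $L,N,s$ depend only on $p$, so we may now choose $k\ge Ns(s+1)$ to cover all inspections. Lemma 9 with $\varepsilon=5\sqrt\gamma$ gives the ratio $1/(160\sqrt{\gamma L})=\Omega(\sqrt p)$. ∎

## 6 Conclusions and Future Work

The two halves of the Smolyak–Bakhvalov theorem fare differently under random collection. Among the $L_q$ risks with $1\le q<\infty$, linearity costs only a constant exactly when $q\le2$. In that range, the worst-case cost of nonadaptivity is $\Theta(\sqrt p)$ for data with bounded $p$-th moment, and it grows with the population size for bounded data.

Several questions remain. We have located the price of linearity for absolute error only between $1.67$ and $K_G$. For bounded data, our two bounds on the gain from adaptivity differ by a factor of order $(\log\log n)^{3/2}$, and we have not determined that gain for $q>2$. Finally, the withholding protocol was built to be extremal. It would be useful to identify natural families of protocols, such as referral processes, on which adaptivity gains only a constant.
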